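# Necessary and sufficient conditions for consistency of local likelihood estimates in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, given $X=x\in\mathbb R^d$, a count $Y$ is Poisson distributed with mean $m(x)>0$. We study the local polynomial likelihood estimate of this conditional distribution, with bandwidth $h_n$ and coefficients bounded by a multiple of $\log\beta_n\le\infty$. If $\mathbf E\{Y\log^+Y\}<\infty$, its integrated $L_1$ error tends to zero almost surely as soon as $\beta_n\to\infty$, $h_n\to0$ and $nh_n^d\to\infty$. No smoothness of $m$ and no condition on the distribution of $X$ is needed. The three conditions on the parameters are necessary. The moment condition can be weakened to $\mathbf EY<\infty$ if the degree is zero or $h_n\log\beta_n$ stays bounded, and it is sharp in all other cases. For smooth $\log m$ the same estimate attains the minimax rate, without a logarithmic factor, uniformly over all distributions of $X$ on $[0,1]^d$.

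*Key words and phrases:* Poisson regression, local likelihood, strong consistency, moment condition, rate of convergence, confidence interval.

## 1 Introduction

Consider independent and identically distributed $\mathbb R^d\times\mathbb N_0$-valued random vectors $(X,Y),(X_1,Y_1),\dots$ with

$$\mathbf P\{Y=y|X=x\}=\frac{m(x)^y}{y!}e^{-m(x)}\tag{1}$$

for a Borel function $m:\mathbb R^d\to(0,\infty)$. Write $\mu$ for the distribution of $X$ and $\mathcal D_n$ for the first $n$ observations. Substituting an estimate $m_n$ for $m$ in (1) gives estimated probabilities $\hat{\mathbf P}_n\{Y=y|X=x\}$. Their error

$$J_n=\int\sum_{y=0}^\infty\left|\hat{\mathbf P}_n\{Y=y|X=x\}-\mathbf P\{Y=y|X=x\}\right|\mu(dx)$$

controls the level of every confidence set for $Y$ computed from them.

A standard choice of $m_n$ is the local likelihood estimate (Tibshirani and Hastie (1987), Fan, Heckman and Wand (1995)), whose classical theory requires a regular design density. Kohler and Krzyżak (2007) dispensed with the density. They bounded the coefficients of the local polynomial by a multiple of $\log\beta_n$. Their Theorem 1 gives $J_n\to0$ a.s. if $X\in[0,1]^d$, $m$ is Lipschitz continuous, and

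$$\beta_n\to\infty,\qquad h_n\beta_n^5e^{c\beta_n}\to0\ \text{ for all }c>0,\qquad nh_n^{2d}/(\log n)^6\to\infty.\tag{2}$$

Under (2) the oscillation of the fitted polynomial over the kernel window tends to zero. So the fit is asymptotically constant on the window, whatever its nominal degree.

In this paper we determine exactly when this estimate is consistent. We remove the assumptions on $X$ and on the smoothness of $m$, allow unrestricted coefficients, and replace (2) by necessary and sufficient conditions. The required moment is $\mathbf EY$ when the oscillation of the admissible polynomials over the window stays bounded, and $\mathbf E\{Y\log^+Y\}$ otherwise. We also show that the estimate has the optimal rate of convergence.

For degree zero the estimate is a truncated Nadaraya–Watson estimate. The necessary and sufficient bandwidth conditions for that estimate and bounded $Y$ go back to Devroye and Krzyżak (1989), so our contribution concerns positive degrees. Kohler (2002) proved universal consistency of local polynomial least squares estimates with bounded coefficients. Györfi and Kohler (2007) obtained universal consistency and rates in total variation for partitioning estimates of conditional distributions.

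Optimal rates in Poisson regression under conditions on the design are given in Brown, Cai and Zhou (2010) and Kroll (2019). For arbitrary designs and higher smoothness $p$, the best bounds we know of are those of Baraud and Chen (2020) and Chen (2022, Corollary 1) for $\rho$-estimators. The latter is of order $n^{-2p/(2p+d)}\log n$ in squared Hellinger distance. When $\log m$ lies in a Hölder ball, we remove the logarithm, with an estimate computed by concave maximization.

Our main tool is an inequality for polynomials under an arbitrary measure (Lemma 1). It is related to the theorem on heavy coordinates of Clarkson, Wang and Woodruff (2019), and its proof is a leave-one-out argument in the spirit of Forster and Warmuth (2002). We also use the convexity argument of Hjort and Pollard (1993), localized envelopes as in Giné and Koltchinskii (2006), and a counting argument for partitions as in Lugosi and Nobel (1996).

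Section 2 defines the estimate and Section 3 states the results. Section 4 explains the idea behind Theorem 1, and everything is proved in Section 5.

## 2 Definition of the estimate

Fix a kernel $K(u)=\tilde K(\|u\|^2)$, where $\tilde K$ is nonincreasing and $b\,1_{[0,r^2]}\le\tilde K\le B\,1_{[0,R^2]}$ for some $b,B,r,R>0$. For $h_n>0$ put $K_x(u)=K((x-u)/h_n)$.

Fix $M\in\mathbb N_0$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $M$ in each variable, and let $D=(M+1)^d$ be its dimension. For $\beta\in(1,\infty]$ let $\mathcal F_\beta$ consist of those $f\in\mathcal P$ whose coefficients are at most $(\log\beta)/D$ in absolute value. In particular, $\mathcal F_\infty=\mathcal P$.

Up to a term free of $f$, the localized log-likelihood of the intensity $e^f$ is

$$L_x(f)=\sum_{i=1}^nK_x(X_i)\left(Y_if(X_i)-e^{f(X_i)}\right).$$

It is concave and bounded above. Choose any $\hat f_x\in\mathcal F_{\beta_n}$, measurable in $(x,\mathcal D_n)$, with

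$$L_x(\hat f_x)\ge\sup_{f\in\mathcal F_{\beta_n}}L_x(f)-1,\tag{3}$$

and set

$$m_n(x)=\exp(\hat f_x(x)).$$

If all $K_x(X_i)$ vanish, we require $m_n(x)$ to be a default value depending only on $n$ and $x$. This convention is used only to show that $nh_n^d\to\infty$ is necessary.

For $\beta_n<\infty$ exact maximizers give the estimate of Kohler and Krzyżak (2007). For $\beta_n=\infty$ they give the usual unconstrained local likelihood estimate, whenever it exists.

## 3 Main results

We begin with sufficient conditions for strong consistency.

**Theorem 1** *Assume (1), $\mathbf EY<\infty$, and*

$$\beta_n\to\infty,\qquad h_n\to0,\qquad nh_n^d\to\infty.\tag{4}$$

*Assume also at least one of the following:*

*(a) $\mathbf E\{Y\log^+Y\}<\infty$;*

*(b) $M=0$ or $\limsup_{n\to\infty} h_n\log\beta_n<\infty$;*

*(c) $X$ has a Lebesgue density.*

*Then $J_n\to0$ a.s. The exceptional null set does not depend on $(h_n)$ and $(\beta_n)$, so these may be chosen from the data, provided the conditions hold almost surely.*

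Since (2) implies (4) and (b), this contains Theorem 1 of Kohler and Krzyżak (2007). The next result shows that, for arbitrary designs, neither (4) nor the moment conditions can be weakened.

**Theorem 2** *Let $h_n>0$ and $\beta_n\in(1,\infty]$ be deterministic, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.*

*(i) $J_n\to0$ a.s. for every distribution satisfying (1) and $\mathbf E\Phi(m(X))<\infty$.*

*(ii) $J_n\to0$ in probability for every such distribution with $X\in[0,1]^d$.*

*(iii) Condition (4) holds, and*

$$\liminf_{t\to\infty}\frac{\Phi(t)}{t}>0\ \text{ if (b) holds},\qquad \liminf_{t\to\infty}\frac{\Phi(t)}{t\log t}>0\ \text{ if (b) fails}.\tag{5}$$

For example, the unconstrained local linear estimate is inconsistent for some distribution with $\mathbf EY<\infty$, whichever bandwidth sequence is used.

We turn to rates. Let $p=k+\gamma$ with $k\in\mathbb N_0$ and $\gamma\in(0,1]$. Call a function on $[0,1]^d$ *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,k$ are bounded by $C$ and those of order $k$ are Hölder continuous with exponent $\gamma$ and constant $C$. Let $\mathcal N(h)$ be the least number of balls of radius $h$ covering the support of $\mu$, and put

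$$H_n=\int\sum_{y=0}^\infty\left(\sqrt{\hat{\mathbf P}_n\{Y=y|X=x\}}-\sqrt{\mathbf P\{Y=y|X=x\}}\right)^2\mu(dx).$$

The Cauchy–Schwarz inequality gives $J_n^2\le4H_n$.

**Theorem 3** *Assume (1) and $X\in[0,1]^d$, and let $\log m$ be $(p,C)$-smooth with $p\le M+1$ and $C>0$. There are constants $\beta_0$ and $c$, depending only on $p,C,d,M,K$, such that for all $n$, $h_n\in(0,1]$ and $\beta_n\in[\beta_0,\infty]$,*

$$\mathbf EH_n\le c\left(h_n^{2p}+\frac{\mathcal N(h_n)}n\right).$$

*In particular, $h_n=n^{-1/(2p+d)}$ gives*

$$\mathbf EH_n=O\left(n^{-2p/(2p+d)}\right),\qquad \mathbf EJ_n=O\left(n^{-p/(2p+d)}\right),$$

*uniformly in $\mu$ and $m$. No estimate achieves a smaller order uniformly over this class.*

For confidence intervals, fix $\alpha\in(0,1)$. Let $u(x)$ and $u_n(x)$ be the smallest integers at which the Poisson distribution functions with means $m(x)$ and $m_n(x)$ reach $1-\alpha$.

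**Corollary 1** *Under the assumptions of Theorem 1, almost surely*

$$\liminf_{n\to\infty}\mathbf P\{Y\le u_n(X)|\mathcal D_n\}\ge1-\alpha\quad\text{and}\quad \mathbf P\{u_n(X)-u(X)\in\{0,1\}|\mathcal D_n\}\to1.$$

*Under those of Theorem 3, with $h_n=n^{-1/(2p+d)}$, we have $\mathbf P\{Y\le u_n(X)\}\ge1-\alpha-O(n^{-p/(2p+d)})$.*

**Proof.** The conditional coverage probability is at least $1-\alpha-J_n$, which gives both statements on the level. Let $G_x$ be the distribution function of $Y$ given $X=x$. Then

$$\delta(x)=\min\{1-\alpha-G_x(u(x)-1),\ G_x(u(x)+1)-(1-\alpha)\}>0.$$

If the $L_1$ error at $x$ is below $\delta(x)$, then $u_n(x)-u(x)\in\{0,1\}$. For every $\epsilon>0$ the remaining $x$ have measure at most $\mu\{\delta\le\epsilon\}+J_n/\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. □

**Remark 1.** The proof of Theorem 1 uses the Poisson assumption only in its first step. For any count response with $m(x)=\mathbf E\{Y|X=x\}>0$, it shows under the remaining assumptions that almost surely $m_n\to m$ in $\mu$-measure. This covers overdispersed data.

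**Remark 2.** As in Kohler and Krzyżak (2007), $m$ is positive throughout, although in Theorems 1 and 2 it need not be bounded away from zero. The moment thresholds in Theorem 2 are properties of this estimate, not lower bounds for all estimates. Theorem 3 does not address adaptation to $p$, vanishing intensities or contamination, which the $\rho$-estimators cited above handle up to logarithmic factors.

## 4 Outline of the proof of Theorem 1

Put

$$\omega(s)=\min\{1,s^2\},\qquad\Delta_n(x)=\log m_n(x)-\log m(x).$$

It suffices to prove $\int\omega(\Delta_n)\,d\mu\to0$. Divide $\mathbb R^d$ into cubes $Q$ of side comparable to $h_n$. For $x\in Q$ we compare $\hat f_x$ with the constant $\log m(x)$. Their difference may be arbitrarily large, but Lemma 2 allows us to truncate it at a cost given by the tail of $Y\log Y$.

After truncation a uniform law of large numbers (Lemma 3) applies. It shows that a suitable multiple $g_x$ of the difference satisfies $\int_Q\omega(g_x)\,d\mu\le t_Q$, where $\sum_Qt_Q$ is small.

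We need the value of $g_x$ at the single point $x$, and $g_x$ changes with $x$. Kohler and Krzyżak make the corresponding step by Lipschitz continuity, which leads to the second condition in (2). We use instead the inequality

$$\int\sup\left\{\omega(g(x)):g\in\mathcal P,\ \int\omega(g)\,d\nu\le t\right\}\nu(dx)\le4D^3(D+1)\,t,\tag{6}$$

which holds for every finite measure $\nu$ (Lemma 1).

## 5 Proofs

Write $P$ for the distribution of $(X,Y)$ and $P_n$ for the empirical distribution, both acting on functions by integration. Put $[s]_A=\max\{-A,\min\{A,s\}\}$. For $A\ge a\ge1$ set

$$\kappa=e^{-a-1},\qquad W_A(y)=e^{a-A}+y(a+\log y)1_{\{y>e^{A-a}\}}.$$

Let $s_n$ be the largest integer power of $2$ with $s_n\sqrt d\le rh_n$, and let $\mathcal Q_n$ be the grid of half-open dyadic cubes of side $s_n$. For $Q\in\mathcal Q_n$ let $Q^*$ be the concentric half-open cube of side $(2\lceil2R\sqrt d/r\rceil+1)s_n$. It is a union of grid cubes, the cubes $Q^*$ have bounded overlap, and

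$$b\,1_Q\le K_x\le B\,1_{Q^*}\qquad(x\in Q).\tag{7}$$

Let $\mathcal C$ be the class of intersections of an open or closed ball with a set $\{g>0\}$, $g\in\mathcal P$. It has finite VC dimension. For a dyadic cube $Q$ put

$$Z_n(Q)=\sum_{j=0}^1\ \sup_{S\in\mathcal C}\left|(P_n-P)\left(Y^j1_{S\cap Q}(X)\right)\right|,$$

where $Y^0=1$. These suprema are universally measurable, because $\mathcal C$ has a finite-dimensional Borel parametrization. Lemmas 1–3 are proved at the end of the section.

**Proof of Theorem 1.** In the *first step of the proof* we reduce the assertion to

$$\int\omega(\Delta_n)\,d\mu\to0\quad a.s.\tag{8}$$

Indeed, (8) implies $m_n\to m$ in $\mu$-measure. The $L_1$ distance between Poisson distributions with means $\lambda,\lambda'$ is at most $2\min\{1,|\lambda-\lambda'|\}$, so $J_n\to0$ follows.

We work on the event of Lemma 3. In case (a) we intersect it with the event that $P_nW_A(Y)\to\mathbf EW_A(Y)$ for all integers $A\ge a\ge1$. The resulting event has probability one and does not depend on $(h_n)$ or $(\beta_n)$.

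In the *second step* we derive a basic inequality. Fix integers $A\ge a\ge1$ and $\epsilon\in(0,1)$. In this proof $c$ denotes constants depending only on $a,d,M,K$. Choose a uniformly continuous $\tilde m$ with $\int|m-\tilde m|\,d\mu\le\epsilon^2$, and set

$$S_a=\{x:\|x\|\le a,\ |\log m(x)|\le a\},\qquad S=S_a\cap\{|m-\tilde m|\le\epsilon\}.$$

Then $\mu(S^c)\le\mu(S_a^c)+\epsilon$. For $x\in S\cap Q$ define the polynomial

$$g_x=\lambda_x\cdot(\hat f_x-\log m(x)),$$

where

$$\frac1{\lambda_x}=\begin{cases}\max\{1,|\Delta_n(x)|\}&\text{in cases (a), (b)},\\ \max\{1,\sup_{Q^*}|\hat f_x-\log m(x)|\}&\text{in case (c)}.\end{cases}$$

For large $n$ all constants in $[-a,a]$ belong to $\mathcal F_{\beta_n}$. By (3) and concavity,

$$L_x(\log m(x)+g_x)\ge L_x(\log m(x))-1.$$

Lemma 2 with $\theta=\log m(x)$ therefore gives

$$\kappa P_n\big(K_x\omega(g_x)\big)\le\frac1n+P_n\big(K_x(Y-m(x))[g_x]_A\big)+P_n\big(K_xW_A(Y)1_{\{|g_x|>A\}}\big).\tag{9}$$

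In case (a) the last term is at most $V_Q=B\,P_n(W_A(Y)1_{Q^*}(X))$.

In the other cases it vanishes, and we put $V_Q=0$. In case (c) this holds because $|g_x|\le1$ on $Q^*$. In case (b) we have $|g_x(x)|\le1$, and for large $n$ the oscillation of $g_x$ on $\{K_x>0\}$ is zero if $M=0$ and at most $c\,h_n\log\beta_n$ otherwise. So in case (b) we restrict attention to $A$ so large that $|g_x|\le A$ on this set for all large $n$.

In the *third step* we replace $P_n$ by $P$ in the other two terms of (9). We have

$$K_x=\int_0^B1_{\{K_x>v\}}\,dv,\qquad[g]_A=\int_0^A\left(1_{\{g>t\}}-1_{\{-g>t\}}\right)dt,$$

$$\omega(g)=\int_0^1\left(1_{\{g>\sqrt t\}}+1_{\{-g>\sqrt t\}}\right)dt,$$

and each $\{K_x>v\}$ is a ball or empty. The replacement thus costs at most $cAZ_n^*(Q)$, where $Z_n^*(Q)$ is the sum of $Z_n(Q')$ over the grid cubes $Q'\subseteq Q^*$.

For large $n$, all $x\in S\cap Q$ and $u\in Q^*$ satisfy

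$$|m(u)-m(x)|\le|m(u)-\tilde m(u)|+2\epsilon.$$

Using (7) and $\mathbf E\{Y|X\}=m(X)$, we get for all $x\in S\cap Q$

$$\int_Q\omega(g_x)\,d\mu\le t_Q:=c\left(\frac1n+AZ_n^*(Q)+A\int_{Q^*}(|m-\tilde m|+2\epsilon)\,d\mu+V_Q\right).\tag{10}$$

Only $O(h_n^{-d})=o(n)$ cubes meet $S$. Lemma 3 and the bounded overlap yield

$$\limsup_{n\to\infty}\sum_{Q\cap S\ne\emptyset}t_Q\le c(A\epsilon+v_A),\tag{11}$$

where $v_A=\mathbf EW_A(Y)$ in case (a) and $v_A=0$ otherwise. In every case $v_A\to0$ as $A\to\infty$.

In the *fourth step* we bound the error at $x$ itself. In cases (a) and (b) we have $\omega(\Delta_n(x))=\omega(g_x(x))$. Hence (10) and Lemma 1, applied to the restriction of $\mu$ to $Q$, give

$$\int_{S\cap Q}\omega(\Delta_n)\,d\mu\le c\,t_Q.$$

In case (c) let $\varphi$ be the density and $\varphi_Q=\mu(Q)/s_n^d$. The space $\mathcal P$ is finite-dimensional and invariant under translations and dilations, so $\sup_{Q^*}g^2\le c\,s_n^{-d}\int_Qg^2\,du$ for $g\in\mathcal P$. Since $\omega(\Delta_n(x))\le\sup_{Q^*}g_x^2\le1$, we obtain for $x\in S\cap Q$

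$$\mu(Q)\,\omega(\Delta_n(x))\le c\,\varphi_Q\int_Qg_x^2\,du\le c\left(t_Q+\int_Q|\varphi-\varphi_Q|\,du\right).$$

The right-hand side therefore bounds $\int_{S\cap Q}\omega(\Delta_n)\,d\mu$. Moreover $\sum_Q\int_Q|\varphi-\varphi_Q|\,du\to0$, because $s_n\to0$.

In all three cases (11) now implies

$$\limsup_{n\to\infty}\int\omega(\Delta_n)\,d\mu\le\mu(S_a^c)+\epsilon+c(A\epsilon+v_A).$$

Letting $\epsilon\to0$, then $A\to\infty$, and then $a\to\infty$ proves (8). □

**Proof of Theorem 2.** Under (1),

$$\mathbf E\{Y\log^+Y|X\}=m(X)\,\mathbf E\{\log(Y+1)|X\}\le m(X)\log(1+m(X)).$$

So (iii) implies (i) by Theorem 1. Clearly (i) implies (ii).

Assume (ii). As $J_n\le2$, we have $\mathbf EJ_n\to0$ for the distributions in (ii). These include all those with $X\in[0,1]^d$ and bounded $m$. We will use the bound

$$J_n\ge\int|e^{-m_n}-e^{-m}|\,d\mu.\tag{12}$$

In the *first step of the proof* we show $\beta_n\to\infty$ and $nh_n^d\to\infty$. If $\beta_n\le\beta<\infty$ along a subsequence, take $X=0$ and $m\equiv2\beta$. Then $m_n(0)\le\beta$ along it, and (12) gives a contradiction.

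If $nh_n^d$ is bounded along a subsequence, take $X$ uniform on $[0,1]^d$. For large $n$ in the subsequence, the window at $x$ is empty with probability at least $(1-(2Rh_n)^d)^n\ge c>0$. The default value is the same for $m\equiv1$ and $m\equiv2$. By (12) the two values of $\mathbf EJ_n$ sum to at least $c(e^{-1}-e^{-2})$, again a contradiction.

In the *second step* we solve a deterministic problem. Let $N\in\{0,\dots,M\}$, and let $\Pi_N$ be the space of univariate polynomials of degree at most $N$, with the supremum norm on $[0,2]$. For $T\ge4$ put

$$(\Lambda,\delta)=\begin{cases}(1,\ 1/2)&\text{if }N=0,\\(\log T,\ (\log T)^{-1/N})&\text{if }N\ge1,\end{cases}\qquad\rho=\frac1{T\Lambda}.$$

We consider only $T$ so large that $(N+1)\delta\le1/2$. Set $(z_j,y_j)=(j\delta,1)$ for $0\le j\le N$, and $(z_{N+1},y_{N+1})=(1,T)$. Let $\mathcal W$ be the compact set of weights with

$$\frac b{2N+2}\le w_j\le B\quad(j\le N),\qquad b\rho\le w_{N+1}\le B\rho.$$

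The function

$$\ell_w(q)=\sum_{j=0}^{N+1}w_j\left(y_jq(z_j)-e^{q(z_j)}\right)\qquad(q\in\Pi_N)$$

is strictly concave and tends to $-\infty$ as $\|q\|\to\infty$, uniformly in $w\in\mathcal W$. It has a unique maximizer $q_w$, which is continuous in $w$. We claim that

$$|q_w(z_j)|\ge3\eta\qquad(j\le N,\ w\in\mathcal W),\tag{13}$$

where $\eta>0$ depends only on $N,b,B$, and not on $T$.

Let $l_0,\dots,l_N$ be the Lagrange polynomials for $z_0,\dots,z_N$. Their product formula gives $\Lambda/(2^NN!)\le|l_j(1)|\le\Lambda$. Differentiating $\ell_w$ in the direction $l_j$ yields

$$w_j\left(e^{q_w(z_j)}-1\right)=\lambda\,l_j(1),\qquad\text{where }\lambda=w_{N+1}\left(T-e^{q_w(1)}\right).$$

Thus each $|e^{q_w(z_j)}-1|$, $j\le N$, lies between two positive constant multiples of $|\lambda|\Lambda$. It remains to bound $|\lambda|\Lambda$ from below.

Suppose $|\lambda|\Lambda$ is below a sufficiently small constant, which we take less than $b/2$. Then $|q_w(z_j)|\le1/(2N+2)$ for all $j\le N$, and hence

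$$q_w(1)=\sum_{j\le N}l_j(1)q_w(z_j)\le\frac\Lambda2\le\frac{\log T}2.$$

It follows that $\lambda\Lambda\ge b(T-\sqrt T)/T\ge b/2$, a contradiction. This proves (13).

The maximizer is stable. By compactness there are $\Gamma<\infty$ and $\epsilon\in(0,\eta)$, depending on $T$, such that for all $w\in\mathcal W$ we have $\|q_w\|\le\Gamma-\eta$, and $\ell_w(q)\le\ell_w(q_w)-4\epsilon$ whenever $\|q-q_w\|=\eta$. For every concave $\hat\ell$ on $\Pi_N$ and every $\hat q\in\Pi_N$ it follows that

$$\sup_{\|q\|\le\Gamma}|\hat\ell(q)-\ell_w(q)|\le\epsilon\ \text{ and }\ \hat\ell(\hat q)\ge\ell_w(q_w)-2\epsilon\quad\Longrightarrow\quad\|\hat q-q_w\|<\eta.\tag{14}$$

Otherwise the point $q$ of the segment from $q_w$ to $\hat q$ with $\|q-q_w\|=\eta$ would satisfy $\ell_w(q)\ge\ell_w(q_w)-3\epsilon$.

In steps three to five we assume $h_n\to0$ and that (5) fails, and we derive a contradiction.

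In the *third step* we select $N$, with $N=0$ if (b) holds and $N\ge1$ otherwise, so that the following is true. For all $\Gamma,\gamma>0$ there are arbitrarily large $n$ and numbers $0<\sigma\le\min\{1,rh_n\}/2$ such that, for every $x_0\in[0,1]$ and with $f^*(z)=f(x_0+\sigma z,0,\dots,0)$:

- (P1) every $q\in\Pi_N$ with $\|q\|\le\Gamma$ equals $f^*$ for some $f\in\mathcal F_{\beta_n}$;
- (P2) for every $f\in\mathcal F_{\beta_n}$ there is $q\in\Pi_N$ with $\|f^*-q\|\le\gamma$.

If (b) holds, take $N=0$. Then (P1) follows from $\beta_n\to\infty$. Property (P2) holds for small $\sigma$, since either $M=0$ or $\beta_n$ is eventually finite.

If (b) fails and $\beta_n=\infty$ infinitely often, take $N=M$ and use those $n$.

In the remaining case $M\ge1$, and $h_n\log\beta_n\to\infty$ along a subsequence with finite $\beta_n$. Take $N=1$ and $\sigma=2\Gamma D/\log\beta_n$, which is admissible for large $n$ in the subsequence. If $q\in\Pi_1$ and $\|q\|\le\Gamma$, the coefficients of $u\mapsto q((u-x_0)/\sigma)$ are bounded by $2\Gamma/\sigma$. This gives (P1). The remainder of the linear Taylor expansion of $f^*$ is $O(\sigma^2\log\beta_n)=o(1)$, uniformly in $f\in\mathcal F_{\beta_n}$ and $x_0$. This gives (P2).

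With this $N$, the failure of (5) means that $\liminf_{T\to\infty}\rho\,(1+\Phi(T))=0$.

In the *fourth step* we construct a distribution which reproduces the problem of the second step at infinitely many scales. Put $n_0=1$, and make the following choices for $k=1,2,\dots$ in turn. An index $k$ marks the quantities of the second step that belong to $T_k$.

1. Choose $T_k$ with $\rho_k(1+\Phi(T_k))\le2^{-k-2}/n_{k-1}$. Put $\pi_k=\prod_{l<k}\frac{1-\rho_l}{N+1}$.
2. Choose $\gamma_k\in(0,\delta_k/8]$ with $c_k\gamma_k\le\epsilon_k$. Here $c_k$ is the constant in (17) and (18) below, which depends only on $T_k,N,b,B$.
3. Choose $n_k>n_{k-1}$ and $\sigma_k$ as in the third step, for $\Gamma_k$ and $\gamma_k$. Take $n_k$ so large that $Rh_{n_k}\le\gamma_{k-1}\sigma_{k-1}$ if $k\ge2$, and

$$n_k\pi_k\epsilon_k\ge1,\qquad\frac{2(N+2)B^2(T_k^2+T_k)}{n_k\pi_k^2\gamma_k^2}\le\frac14.\tag{15}$$

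Since $r\le R$, we have $\sigma_{k+1}\le\gamma_k\sigma_k$, and so $\sum_{l>k}\sigma_l\le2\gamma_k\sigma_k$.

Let $\xi_1,\xi_2,\dots$ be independent digits, where $\xi_k$ equals $N+1$ with probability $\rho_k$ and each of $0,\dots,N$ with probability $(1-\rho_k)/(N+1)$. Let $\tau\le\infty$ be the first $k$ with $\xi_k=N+1$, and put

$$X=\Big(\sum_{k\le\tau}\sigma_kz_{k,\xi_k},0,\dots,0\Big)\in[0,1]^d.$$

Two stopped digit sequences that first differ at position $l$ give points at distance at least $(\delta_l-2\gamma_l)\sigma_l>\gamma_l\sigma_l$. This distance exceeds $Rh_{n_k}$ for all $k>l$. In particular $X$ determines its stopped digit sequence.

Set $m=T_k$ on the finitely many points with $\tau=k$, for each $k$, and $m=1$ elsewhere. Then

$$\mathbf E\Phi(m(X))\le\Phi(1)+\tfrac14,\qquad\mathbf P\{\tau=\infty\}\ge\tfrac34,\qquad n_k\mathbf P\{k<\tau<\infty\}\le\tfrac14.$$

In the *fifth step* we show that the estimate fails at $n=n_k$. Fix a point $x$ with $\tau=\infty$, and let $x_0$ be the sum of the first $k-1$ terms of its expansion. Let $E_j$ be the set of points that share the first $k-1$ digits of $x$, have $k$th digit $j$, and, if $j\le N$, have $\tau=\infty$.

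On $E_j$ we have $m=y_{k,j}$. Its points are within $2\sigma_k\le rh_n$ of $x$, so $b\le K_x\le B$ there. Therefore the weights $w_j=\pi_k^{-1}\int_{E_j}K_x\,d\mu$ form a vector in $\mathcal W_k$.

By Chebyshev's inequality and (15), with probability at least $1/2$ no observation has $k<\tau<\infty$ and

$$\left|\frac1{n\pi_k}\sum_{i:X_i\in E_j}K_x(X_i)Y_i^\iota-w_jy_{k,j}^\iota\right|\le\gamma_k\qquad(0\le j\le N+1,\ \iota=0,1).\tag{16}$$

We work on this event. Every $X_i$ with $K_x(X_i)>0$ lies in some $E_j$. Its rescaled first coordinate $U_i=(X_i^{(1)}-x_0)/\sigma_k$ then lies in $[z_{k,j},z_{k,j}+2\gamma_k]$.

By (P2), $\hat f_x^*=\hat q+\zeta$ with $\hat q\in\Pi_N$ and $\|\zeta\|\le\gamma_k$. Keeping $\zeta$ fixed, define the concave function

$$\hat\ell(q)=\frac1{n\pi_k}\sum_{i=1}^nK_x(X_i)\left(Y_i(q+\zeta)(U_i)-e^{(q+\zeta)(U_i)}\right).$$

The polynomials in $\Pi_N$ with $\|q\|\le\Gamma_k$ are uniformly Lipschitz on $[0,2]$. For these $q$ we thus have

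$$|(q+\zeta)(z)-q(z_{k,j})|\le c_k\gamma_k\qquad(0\le z-z_{k,j}\le2\gamma_k).\tag{17}$$

Together with (16), and after enlarging $c_k$, this gives

$$|\hat\ell(q)-\ell_w(q)|\le c_k\gamma_k\le\epsilon_k.\tag{18}$$

Both bounds also hold with $\zeta$ replaced by zero. By (P1), $q_w=f^*$ for some $f\in\mathcal F_{\beta_n}$. Hence (3) and (15) yield

$$\hat\ell(\hat q)=\frac{L_x(\hat f_x)}{n\pi_k}\ge\frac{L_x(f)-1}{n\pi_k}\ge\ell_w(q_w)-2\epsilon_k.$$

Now (14) gives $\|\hat q-q_w\|<\eta$. By (13) and (17), $|\log m_n(x)|\ge\eta$, whereas $m(x)=1$. Fubini's theorem and (12) show that for every $k$

$$\mathbf EJ_{n_k}\ge\frac38\inf_{|s|\ge\eta}\left|\exp(-e^s)-e^{-1}\right|>0.$$

This contradicts (ii).

In the *sixth step* we prove $h_n\to0$, which was assumed above. Suppose $h_n\ge h_0>0$ along a subsequence. Use a single stage of the construction: take $N=M$, one admissible $T$, $\sigma=\min\{1,rh_0\}/2$, $X=(\sigma z_{\xi_1},0,\dots,0)$ and $m(X)=y_{\xi_1}$.

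Property (P1) holds for large $n$, because $\sigma$ is fixed and $\beta_n\to\infty$. Property (P2) holds with remainder zero. The fifth step, with $k=1$ and $\pi_1=1$, applies to every large $n$ in the subsequence and to each of the $N+1$ atoms with $m=1$. So $\mathbf EJ_n\not\to0$, a contradiction. This completes the proof of (iii). □

**Proof of Theorem 3.** Write $h=h_n$. Constants now depend only on $p,C,d,M,K$.

In the *first step of the proof* we bound the likelihood ratio. Let $\mu(Q)>0$, and let $f_Q$ be the Taylor polynomial of $\log m$ of total degree $k\le M$ at a point of $Q\cap[0,1]^d$. For suitable constants $\beta_0$ and $a\ge1$ we have $f_Q\in\mathcal F_{\beta_0}$ and $|f_Q|\le a$ on $[0,1]^d$. Also $|e^{f_Q}-m|\le ch^p$ on $Q^*\cap[0,1]^d$.

Each conditional moment of $Y$ is bounded by a constant. So we can fix a constant $A\ge a$ with $\mathbf E\{W_A(Y)|X\}\le\kappa/2$. Fix $x\in Q$, let $d\nu_x=K_x\,d\mu$, and for $g\in\mathcal P$ put

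$$\psi_g(u,y)=K_x(u)\left((\kappa-W_A(y))\,\omega(g(u))+(e^{f_Q(u)}-y)[g(u)]_A\right).$$

Lemma 2 and $1_{\{|s|>A\}}\le\omega(s)$ give

$$L_x(f_Q)-L_x(f_Q+g)\ge nP_n\psi_g.$$

If $\int\omega(g)\,d\nu_x=t$, then $|[g]_A|\le A\sqrt{\omega(g)}$ and the Cauchy–Schwarz inequality give

$$P\psi_g\ge\frac{\kappa t}2-ch^p\sqrt{\mu(Q^*)\,t}.$$

Put $t_Q=c_0(1/n+h^{2p}\mu(Q^*))$ with a sufficiently large constant $c_0\ge1$. For $t\ge t_Q$ the last bound is at least $1/n+\kappa t/4$.

Let $\hat g_x=\hat f_x-f_Q$, and suppose $\int\omega(\hat g_x)\,d\nu_x>t\ge t_Q$. By continuity, some $g=\lambda\hat g_x$ with $0<\lambda<1$ has $\int\omega(g)\,d\nu_x=t$. Concavity and (3) imply $P_n\psi_g\le1/n$. Consequently

$$\sup_{g\in\mathcal G_t}|(P_n-P)\psi_g|\ge\frac{\kappa t}4,\qquad\text{where }\mathcal G_t=\left\{g\in\mathcal P:\int\omega(g)\,d\nu_x\le t\right\}.\tag{19}$$

In the *second step* we bound the probability of (19). We use two results from van der Vaart and Wellner (1996).

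- By their Theorem 2.6.7, a VC-subgraph class with envelope $U$ has, in $L_2$ of any probability measure, covering numbers at radius $\epsilon\|U\|_2$ at most $(c/\epsilon)^c$ for $0<\epsilon<1$. Here $c$ depends only on the VC index.
- By their Theorem 2.14.1, a pointwise measurable class with envelope $U$ and such covering numbers satisfies $\mathbf E\sup_\psi|(P_n-P)\psi|^4\le c\,n^{-2}\,\mathbf E(P_nU^2)^2$.

With $G(y)=2\kappa+2W_A(y)+e^a+y$ we have $\psi_0=0$ and

$$|\psi_g-\psi_{g'}|\le K_xG\,\big|[g]_A-[g']_A\big|.$$

The class $\{K_xG[g]_A:g\in\mathcal G_t\}$ is VC-subgraph with index bounded in terms of $D$ (Lemmas 2.6.15 and 2.6.18 of the same book). It has envelope $U=AK_xGF_{\nu_x,t}$, with $F_{\nu_x,t}$ as in Lemma 1. Hence $\{\psi_g:g\in\mathcal G_t\}$ has the same envelope and covering numbers of the same form. It is pointwise measurable by continuity in $g$.

Lemma 1 gives $PU^2+PU^4\le ct$. Since $nt\ge1$, we get $\mathbf E(P_nU^2)^2\le c(t^2+t/n)\le ct^2$. Markov's inequality now yields

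$$\mathbf P\left\{\int\omega(\hat g_x)\,d\nu_x>t\right\}\le\frac c{(nt)^2}\qquad(t\ge t_Q,\ x\in Q).\tag{20}$$

In the *third step* we integrate over $x$. Let $F_j$ be the function of Lemma 1 for the restriction of $\mu$ to $Q$ and $t=2^jt_Q/b$. These functions are not random. By (7), for $x\in Q$,

$$\omega(\hat g_x(x))\le F_0(x)^2+\sum_{j\ge1}F_j(x)^2\,1_{\{\int\omega(\hat g_x)d\nu_x>2^{j-1}t_Q\}}.$$

Lemma 1 and (20) imply

$$\mathbf E\int_Q\omega(\hat g_x(x))\,\mu(dx)\le c\,t_Q\sum_{j\ge0}2^j4^{-j}\le c\,t_Q.$$

On $Q\cap[0,1]^d$ we have $\omega(\Delta_n(x))\le2\omega(\hat g_x(x))+ch^{2p}$. At most $c\,\mathcal N(h)$ cubes have positive mass, and $\sum_Q\mu(Q^*)\le c$. Thus

$$\mathbf E\int\omega(\Delta_n)\,d\mu\le c\left(h^{2p}+\frac{\mathcal N(h)}n\right).$$

The integrand of $H_n$ equals $2-2\exp(-(\sqrt{m_n}-\sqrt m)^2/2)$. This is at most $c\,\omega(\Delta_n)$, because $m\le e^C$. The upper bounds follow, since $\mathcal N(h)\le ch^{-d}$.

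In the *fourth step* we recall the standard lower bound. Let $X$ be uniform and $s=1/\lceil n^{1/(2p+d)}\rceil$. Divide $[0,1]^d$ into $s^{-d}$ cubes with lower corners $x_j$. For a smooth $\phi\not\equiv0$ supported in $(0,1)^d$ and a small constant $c_1$, the functions

$$\log m_v(x)=c_1s^p\sum_jv_j\,\phi((x-x_j)/s),\qquad v_j\in\{0,1\},$$

are $(p,C)$-smooth. Changing one $v_j$ changes $e^{-m_v}$ by at least $cs^{p+d}$ in $L_1$ on the $j$th cube. The two sample distributions have Kullback–Leibler divergence $O(ns^{2p+d})=O(1)$, so the error probabilities of any test between them have a sum bounded away from zero. Summing over the cubes (Assouad's lemma; see Tsybakov (2009), Section 2.7) gives $\max_v\mathbf E_vJ_n\ge cs^p$ for every estimate. The bound for $H_n$ follows from $J_n^2\le4H_n$. □

It remains to prove the three lemmas. The first is inequality (6).

**Lemma 1** *Let $\nu$ be a finite Borel measure on $\mathbb R^d$ and $t\ge0$. Put*

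$$F_{\nu,t}(x)=\sup\left\{\min\{1,|g(x)|\}:g\in\mathcal P,\ \int\omega(g)\,d\nu\le t\right\}.$$

*Then $\int F_{\nu,t}^2\,d\nu\le4D^3(D+1)\,t$.*

**Proof.** The function $F=F_{\nu,t}$ is lower semicontinuous, hence Borel. Suppose $I=\int F^2\,d\nu>0$, and let $U_0,\dots,U_D$ be independent with distribution $F^2\,d\nu/I$.

The $D+1$ functionals $g\mapsto g(U_j)/F(U_j)$ on $\mathcal P$ are linearly dependent. Solving a nontrivial relation for a term whose coefficient has largest modulus, we find an index $j$ with

$$\frac{|g(U_j)|}{F(U_j)}\le\sum_{i\ne j}\frac{|g(U_i)|}{F(U_i)}\qquad\text{for all }g\in\mathcal P.\tag{21}$$

By symmetry, (21) holds for $j=0$ with probability at least $1/(D+1)$.

Condition on $U_0=x$, and choose $g$ with $|g(x)|\ge F(x)/2$ and $\int\omega(g)\,d\nu\le t$. If (21) holds for $j=0$, then one of $U_1,\dots,U_D$ lies in $\{|g|\ge F/(2D)\}$. On this set $F^2\le\min\{1,4D^2g^2\}\le4D^2\omega(g)$, so each $U_i$ lies in it with probability at most $4D^2t/I$. Hence $1/(D+1)\le4D^3t/I$. □

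**Lemma 2** *For $A\ge a\ge1$, $|\theta|\le a$, $y\in\mathbb N_0$ and $s\in\mathbb R$,*

$$e^\theta(e^s-1)-ys\ \ge\ \kappa\,\omega(s)+(e^\theta-y)[s]_A-W_A(y)1_{\{|s|>A\}}.$$

**Proof.** Denote the left-hand side by $\chi(s)$. The ratio $(e^v-1-v)/v^2=\int_0^1(1-z)e^{vz}\,dz$ is increasing in $v$ and equals $1/e$ at $v=-1$. Also $e^v-1-v$ increases with $|v|$ on each half-line. Hence $e^v-1-v\ge\omega(v)/e$ for all $v$, and

$$\chi([s]_A)\ge\kappa\,\omega(s)+(e^\theta-y)[s]_A.$$

It remains to show $\chi([s]_A)-\chi(s)\le W_A(y)$ for $|s|>A$. For $s<-A$ the difference is at most $e^{\theta-A}$. For $s>A$ and $y\le e^{\theta+A}$ it is nonpositive, since $\chi$ increases on $[A,\infty)$.

Finally let $s>A$ and $y>e^{\theta+A}\ge e^{A-a}$. Then $\chi$ is minimal at $s_0=\log y-\theta$, and

$$\chi(A)-\chi(s_0)=e^{\theta+A}-y+y(s_0-A)\le y(a+\log y).\qquad□$$

**Lemma 3** *Let $\mathbf EY<\infty$. With probability one, $\sum_{Q\in\mathcal Q_n}Z_n(Q)\to0$ simultaneously for all sequences $(h_n)$ with $nh_n^d\to\infty$.*

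**Proof.** Fix $L\in\mathbb N$ and $\epsilon>0$, and let $\gamma>0$ be specified below. Let $\mathcal Q_n'$ be the finest dyadic grid whose side $s$ satisfies $k_n:=(2L/s)^d\le\gamma n$. For large $n$ the cube $[-L,L)^d$ is a union of $k_n$ cells.

If $nh_n^d\to\infty$, then $\mathcal Q_n'$ eventually refines $\mathcal Q_n$. Refinement can only increase $\sum_QZ_n(Q)$, so it suffices to bound the sum over $\mathcal Q_n'$.

Let $\mathcal U_n$ consist of the unions $\bigcup_Q(S_Q\cap Q)$ over those $k_n$ cells, with $S_Q\in\mathcal C$. Let $V$ be the VC dimension of $\mathcal C$. By Sauer's lemma, the number of traces of $\mathcal U_n$ on $n$ points, $n_Q$ of which lie in $Q$, is at most

$$\prod_Q(n_Q+1)^V\le(1+n/k_n)^{Vk_n}\le(1+1/\gamma)^{V\gamma n}.$$

For each $y$ the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5) gives

$$\mathbf P\left\{\sup_{U\in\mathcal U_n}|(P_n-P)(U\times\{y\})|>\epsilon\right\}\le8(1+1/\gamma)^{V\gamma n}e^{-n\epsilon^2/32}.$$

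Choose $\gamma$ so small that this is summable. Separating cells by the sign of the deviation shows that the sum over the $k_n$ cells of $\sup_{S\in\mathcal C}|(P_n-P)((S\cap Q)\times\{y\})|$ is at most twice the supremum just displayed.

Apply the Borel–Cantelli lemma for $y=0,\dots,L$, and the strong law of large numbers outside $\Omega_L=[-L,L)^d\times\{0,\dots,L\}$. Almost surely,

$$\limsup_{n\to\infty}\sum_{Q\in\mathcal Q_n'}Z_n(Q)\le2(L+1)^2\epsilon+2\,\mathbf E\left\{(1+Y)1_{\{(X,Y)\notin\Omega_L\}}\right\}.$$

Take $\epsilon=L^{-3}$ and let $L\to\infty$. Only countably many null sets occur, and none depends on $(h_n)$. □
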